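\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\qed}{\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{Bounding the generalization error of voting classifiers in hindsight: the spectrum of the votes and the margins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what the geometry of the voters of a combined classifier, observed on the sample that was used to select them, says about its generalization error. The question was raised by Koltchinskii, Panchenko and Lozano. The natural answer would be the effective dimension $\sum_i\min(1,s_i^2/\delta^2)$, where $s_i$ are the singular values of the weighted matrix of votes and $\delta$ is the margin. We show that this answer is wrong by a power of the sample size, and that the right quantity is $1/\delta+\sum_i\min(s_i/\delta,s_i^2/\delta^2)$. The resulting bound holds uniformly over the convex hull of the base class. For every prescribed spectrum, it gives the largest possible generalization error up to logarithmic factors. It follows that $\gamma$-margin bounds can be justified after training, from the entropy of the voters actually used, for $\gamma>2/3$ but not for $\gamma<2/3$. If the votes are also observed on an unlabeled sample, the usual effective dimension becomes valid.
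\end{abstract}

\noindent{\it AMS subject classification}: primary 62G05, secondary 68Q32, 62H30

\noindent{\it Keywords and phrases}: generalization error, combined classifier, margin, approximate dimension, learned kernel, effective dimension, boosting, unlabeled data

\section{Introduction}

Suppose that $n$ independent training examples $(X_i,Y_i)$ are drawn from a distribution $P$ on $S\times\{-1,1\}$, and let $P_n$ be their empirical distribution. A voting method selects functions $h_1,\dots,h_T$ (the {\it voters}) from a base class $\HH$ and predicts the label by the sign of a convex combination $f=\sum_j\lambda_jh_j$. We are interested in bounds on $P\{yf(x)\le0\}$ that can be computed from the training data and that hold for all $f$ in the symmetric convex hull $\conv(\HH)$.

The margin bounds of Bartlett \cite{B} and of Schapire, Freund, Bartlett and Lee \cite{SFBL} are of this kind. For a base class of VC-dimension $V$, and up to logarithmic factors in the last term, their modern form is
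$$
P\{yf\le0\}\lesssim P_n\{yf\le\delta\}+\frac{V}{n\delta^2}.
$$
The logarithms have been studied closely \cite{GZ,GKL,HL,LS,H}. For simple base classes, $V/\delta^2$ can be replaced by smaller quantities, such as the number of points that $\conv(\HH)$ shatters with margin of order $\delta$; see \cite{AGHM,CLZ}. All these complexities belong to the whole class. They do not depend on which voters the algorithm has selected.

Koltchinskii, Panchenko and Lozano \cite{KPL} proposed to measure the complexity of the individual classifier. If $f$ is known in advance to lie in a class with entropy exponent $\alpha<2$, the $\gamma$-margin bound of \cite{KP02} has complexity term $\delta^{-\gamma}n^{-1+\gamma/2}$, where $\gamma=2\alpha/(2+\alpha)$. Their experiments suggested that boosting ends up in a class of much smaller entropy than $\conv(\HH)$, but this class is not known before training. They therefore proved a bound in terms of an {\it approximate dimension} of $f$, which counts its large weights. In Section 4.3 of \cite{KPL} they observed that this count ignores the closeness of the voters on the training sample, and they left open the problem of finding a dimension that accounts for it. Koltchinskii and Panchenko \cite{KP05} later obtained bounds in terms of the variance of the votes, of clusters of voters and of their covering numbers. These detect voters that nearly coincide, but not other linear relations among them.

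There is an obvious candidate for a full answer. The classifier $f$ lies in the unit ball of the reproducing kernel Hilbert space of its own kernel
$$
\mathcal K(x,x')=\sum_j\lambda_jh_j(x)h_j(x').
$$
For a kernel fixed in advance, with eigenvalues $s_i^2$, complexity at scale $\delta$ is measured by the effective dimension $\sum_i\min(1,s_i^2/\delta^2)$; see \cite{BBM,Z05}. One might hope to use this formula for the learned kernel as well, paying about $V\log n$ per dimension for the choice of the voters. In particular, voters that span an $r$-dimensional space on the sample should cost no more than $r$ voters.

We show that this is false, and we find the correct statement. For $r\le\delta^{-2}$, the largest possible error of a classifier with margin $\delta$ and empirical rank $r$ is, up to logarithms, $\sqrt r/(\delta n)$ rather than $r/n$. In general, the effective dimension has to be replaced by
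\begin{equation}\label{intro}
\frac1\delta+\sum_i\min\Bigl(\frac{s_i}{\delta},\frac{s_i^2}{\delta^2}\Bigr).
\end{equation}
Theorem~\ref{main} is a margin bound in terms of a localized version of (\ref{intro}). Theorem~\ref{opt} shows that it is optimal, up to logarithmic factors, for every spectrum. Theorem~\ref{unl} shows that the loss comes entirely from observing the kernel only on the sample that produced it.

Like the proofs in \cite{SFBL,KP05}, ours replaces $f$ by a random combination of a few voters. We predict all the votes from a few of them by ridge regression, and estimate the residual by sampling. These are familiar devices in kernel quadrature \cite{Bach,OGC}, and Suzuki, Abe and Nishimura \cite{SAN} used the spectra of hidden layers in a related way to compress networks and bound their risk for Lipschitz losses. The difficulty here is that we know nothing about the votes at a test point, where an unbiased estimate may almost always lie on one side of its mean. The new step is to add to the estimate a Gaussian linear form in the regression coefficients. This keeps the estimate sparse, and at {\it every} point it makes the error take each sign with probability bounded below. The size of the noise that is needed produces the linear terms in (\ref{intro}).

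Section 2 states the results and Section 3 proves them. Section 4 discusses some consequences for learning algorithms.

\section{Empirical margins and spectral dimensions: main results}

Let $n\ge2$, and let $\HH$ be a class of functions from $S$ into $[-1,1]$. We assume that, for some $V\ge1$,
\begin{equation}\label{cov}
\begin{array}{c}
\text{on any $2n$ points and for any $u\in(0,1]$, the class $\HH$ can be}\\
\text{covered by $(2n/u)^V$ balls of radius $u$ in the maximum norm.}
\end{array}
\end{equation}
This holds for VC-classes and VC-subgraph classes, with $V$ proportional to their dimension, and for bounded classes satisfying the uniform covering condition of \cite{KPL}. It also holds for any class of at most $(2n)^V$ functions. We ignore questions of measurability. The letters $c,C$ denote positive absolute constants that may change from line to line, and $|\cdot|$ is the Euclidean norm.

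Let $\conv_d(\HH)$ consist of the members of $\conv(\HH)$ with at most $d$ terms. A {\it representation} of $f$ is an identity
\begin{equation}\label{rep}
f=f_0+\Delta\sum_{j=1}^T\lambda_jh_j,
\end{equation}
where $f_0\in\conv_d(\HH)$, $d\ge0$, $0<\Delta\le2$, the $\lambda_j$ are positive with sum $1$, and each $h_j$ is a member of $\HH$ multiplied by a number in $[-1,1]$. The basic case is $d=0$, $\Delta=1$. The term $f_0$ allows one to set the largest weights aside, as in \cite{KPL}. There is no restriction on $T$.

For a probability measure $Q$ on $S$, put
$$
\Phi(x):=\Delta\bigl(\sqrt{\lambda_j}\,h_j(x)\bigr)_{j\le T},\qquad
\Sigma_Q:=\int\Phi\Phi^{\top}dQ .
$$
Thus $\Sigma_Q$ is the weighted Gram matrix of the voters in $L_2(Q)$. Let $s_1(Q)\ge s_2(Q)\ge\cdots$ be the square roots of its eigenvalues, followed by zeros. Note that $\sum_is_i(Q)^2\le\Delta^2$. We also write $P_n$ for the empirical distribution of the instances. For $\delta,\eps\in(0,1]$, the {\it spectral dimension} of the representation is
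\begin{equation}\label{dim}
D(\delta,\eps):=\frac\Delta\delta+\max_{Q\le P_n/\eps}\ \sum_i
\min\Bigl(\frac{s_i(Q)}{\delta},\frac{s_i(Q)^2}{\delta^2}\Bigr).
\end{equation}
The maximum is over the reweightings of the sample that are spread over at least an $\eps$-fraction of it. For these, $\Sigma_Q\preceq\Sigma_{P_n}/\eps$, so that
\begin{equation}\label{dom}
s_i(Q)\le s_i(P_n)/\sqrt\eps .
\end{equation}
Finally, given $\delta$ and a confidence parameter $t>0$, let
$$
\Gamma(d,D):=\frac1n\Bigl[V\bigl(d+(1+D)\log n\bigr)\log\frac{2n}\delta+t\Bigr],
\qquad
\Theta(a,b):=a+C(\sqrt{ab}+b).
$$

\begin{theorem}\label{main}
For every $t>0$, with probability at least $1-e^{-t}$, for all $f$, all representations (\ref{rep}) and all $\delta,\eps\in(0,1]$,
$$
P\{yf\le0\}\le\Theta\Bigl(P_n\{yf\le\delta\}+\eps,\ \Gamma\bigl(d,D(\delta,\eps)\bigr)\Bigr).
$$
\end{theorem}

In the basic case $D(\delta,\eps)\le2/\delta^2$, and we recover the usual margin bound. The lower bound of order $\log|\HH|\,\log n/(n\delta^2)$ for finite classes \cite{GKL} then shows that the factor $V\log^2n$ multiplying $D$ cannot be reduced in general.

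The following corollary says that the exponent $\gamma$ may be chosen after training. We write $H_Q(\mathcal F;u)$ for the logarithm of the covering number of $\mathcal F$ in $L_2(Q)$ at radius $u$.

\begin{corollary}\label{gam}
On the event of Theorem~\ref{main}, let $\hat\HH\subset\HH$, $f\in\conv(\hat\HH)$, $\alpha\in(1,2)$ and $K\ge1$ depend on the data in any way. Suppose that
\begin{equation}\label{ent}
H_{P_n}\bigl(\conv(\hat\HH);u\bigr)\le Ku^{-\alpha},\qquad u>0 .
\end{equation}
Put $\gamma=2\alpha/(2+\alpha)$ and $\tilde n=n/(V\log n\log(2n/\delta))$. Then, for all $\delta\in(0,1]$,
$$
P\{yf\le0\}\le C_\alpha\Bigl(P_n\{yf\le\delta\}+\delta^{-\gamma}(K/\tilde n)^{1-\gamma/2}+\frac tn\Bigr).
$$
If (\ref{ent}) holds for every $Q$ supported by the sample, the middle term can be replaced by $K\delta^{-\alpha}/\tilde n$.
\end{corollary}

The range $\alpha>1$ corresponds to $\gamma>2/3$. Example 3 below shows that the corollary is false for every $\gamma<2/3$.

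\medskip
{\bf Example 1}. Suppose, as in \cite{KPL}, that $H_Q(\conv(\HH);u)\le Ku^{-\alpha}$ for all $Q$, and let $\alpha\in(1,2)$. Let $f_0$ consist of the $d$ largest terms of $f$, and let $\Delta$ be the remaining weight. The proof of the corollary gives $D(\delta,1/n)\le C_\alpha K(1+(\Delta/\delta)^\alpha)$. Up to logarithms, the complexity term is $(d+1)/n+(\Delta/\delta)^\alpha/n$. In Theorem 3 of \cite{KPL}, the second summand is raised to the power $2/(2+\alpha)$. More importantly, Theorem~\ref{main} allows $K$ and $\alpha$ to be those of the voters that were used.

\medskip
Theorem~\ref{main} will be deduced from a bound in which the geometry of the votes is described by an ellipsoid. For a positive semidefinite $T\times T$ matrix $B$, let
$$
q_B(x):=\Phi(x)^{\top}(B+\delta I)^{-1}\Phi(x).
$$

\begin{theorem}\label{ell}
For every $t>0$, with probability at least $1-e^{-t}$, for all $f$, all representations (\ref{rep}), all $\delta\in(0,1]$, all $B\succeq0$ and all $D\ge(\Delta+\tr B)/\delta$,
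$$
P\{yf\le0\}\le\Theta\Bigl(P_n\{yf\le\delta\ \text{ or }\ q_B>\delta D\},\ \Gamma(d,D)\Bigr).
$$
\end{theorem}

{\bf Example 2}. Let $E\subset\R^T$ be a subspace of dimension $r\ge1$, chosen from the data. Take for $B$ the projection onto $E$ multiplied by $\Delta/\sqrt r$. Then $\tr B=\Delta\sqrt r$ and $q_B\le\Delta\sqrt r+\dist^2(\Phi,E)/\delta$. Hence, for every $\sigma\ge0$,
$$
P\{yf\le0\}\le\Theta\Bigl(P_n\{yf\le\delta\text{ or }\dist(\Phi,E)>\sigma\},\
\Gamma\Bigl(d,\frac{2\Delta\sqrt r}\delta+\frac{\sigma^2}{\delta^2}\Bigr)\Bigr).
$$
Only the part of the votes that is not explained by $r$ common factors is charged at the rate $\delta^{-2}$. If $\Delta=1$ and $E$ is spanned by $(\sqrt{\lambda_j})_j$, then $\dist^2(\Phi(x),E)$ is the variance of the votes at $x$. If $E$ is spanned by the restrictions of this vector to $r$ clusters, it is the variance within clusters. These two special cases give bounds of the types introduced in \cite{KP05}.

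\medskip
We turn to optimality. Let $a=(a_1\ge a_2\ge\cdots\ge0)$. Call $f$ {\it $(a,\delta)$-admissible} if $Y_if(X_i)>\delta$ for all $i$, and if $f$ has a representation with $d\le1$, $\Delta\le1$ and
$$
\sqrt n\,s_k(P_n)\le a_k\quad\text{for all }k .
$$
The left-hand sides are the singular values of the matrix with rows $\Phi(X_i)$. Let $m(a,\delta)$ be the largest integer $m\le n$ such that either $m\le1/\delta$, or
\begin{equation}\label{crit}
ka_k\ge\delta m^{3/2}\quad\text{for some integer $k$ with }\ \delta^2m^2\le k\le m .
\end{equation}
The next theorem says that the largest error compatible with the spectrum $a$ and the margin $\delta$ is $m(a,\delta)/n$, up to logarithmic factors.

\begin{theorem}\label{opt}
Let $a$ be as above, $0<\delta\le1/8$, and $m=m(a,\delta)$.

(i) On the event of Theorem~\ref{main}, every $(a,\delta)$-admissible $f$ satisfies
$$
P\{yf\le0\}\le C\,\frac{Vm\log^3n+t}{n}.
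$$

(ii) There are a class $\HH$ of at most $2n$ functions, so that $V=1$, and a distribution $P$ for which, with probability at least $1/2$, some $(a,\delta)$-admissible $f\in\conv(\HH)$ satisfies
$$
P\{yf<0\}\ge\frac{c\,m}{n\log n}.
$$
\end{theorem}

{\bf Example 3}. Suppose that we only know that the matrix of votes has rank at most $r$, where $1\le r\le\delta^{-2}$. This corresponds to $a_k=\sqrt n$ for $k\le r$ and $a_k=0$ for $k>r$. Then $m(a,\delta)$ is of order $\min(n,\sqrt r/\delta)$, as stated in the Introduction.

Even $a=0$ gives $m(a,\delta)=\min(n,\lfloor1/\delta\rfloor)$. In this case the only voter in our construction that does not vanish on the sample is a constant, so (\ref{ent}) holds for every $\alpha>0$, with $K$ depending only on $\alpha$. For $\delta=1/n$ the error is at least $c/\log n$, whereas $\delta^{-\gamma}n^{-1+\gamma/2}=n^{3\gamma/2-1}$. Thus Corollary~\ref{gam} fails for $\gamma<2/3$.

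\medskip
{\bf Example 4}. The voters in Theorem~\ref{opt}(ii) are real-valued. The effective dimension also fails for binary voters, even if $1/\delta$ is added to it. Let $q\ge5$ be a prime, $r=\lfloor\sqrt q\rfloor$ and $n=(q^2-1)/2$. Let $X$ be uniform on the $q^2$ affine maps $x:\mathbb F_q\to\mathbb F_q$, and let $Y=1$. The base class consists of the constant $1$ and the indicators
$$
e_{i,v}(x)=I\{x(i)=v\},\qquad h_u(x)=I\{x(i)=u(i)\text{ for some }1\le i\le r\},
$$
where $1\le i\le r$, $v\in\mathbb F_q$ and $u$ is an affine map. It satisfies (\ref{cov}) with $V=2$.

Choose uniformly a set $U$ of $n$ maps that do not occur in the sample. By symmetry, $U$ is a uniformly distributed $n$-element set. Let $p_{i,v}$ be the fraction of $u\in U$ with $u(i)=v$. It has mean $1/q$ and variance at most $1/(qn)$. Hence $\E\sum_{i,v}|p_{i,v}-1/q|\le r\sqrt{q/n}\le3/2$, and with probability at least $1/2$ the function
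$$
f=\frac15\Bigl[\frac1n\sum_{u\in U}h_u-\sum_{i,v}\Bigl(p_{i,v}-\frac1q\Bigr)e_{i,v}-\frac rq+\frac{r-1}{2n}\Bigr]
$$
belongs to $\conv(\HH)$. Two distinct affine maps agree in at most one place, so $h_u=\sum_ie_{i,u(i)}-(r-1)I_{\{u\}}$. It follows that $f=\frac{r-1}{10n}(1-2I_U)$. All training margins are of order $n^{-3/4}$. On the sample, all the voters lie in the span of the $rq=O(n^{3/4})$ functions $e_{i,v}$. A bound in terms of rank plus $1/\delta$ would thus be about $n^{-1/4}$, but the error tends to $1/2$.

\medskip
In these examples, linear relations that hold exactly on the sample fail outside it. Unlabeled data reveal such failures. (The use of unlabeled data in error bounds is not new; see \cite{Ka}.) Let $X_1',\dots,X_n'$ be an independent sample of instances with empirical distribution $P_n'$. Put $\bar P=(P_n+P_n')/2$ and
$$
\bar D(\delta,\eps):=\max_{Q\le\bar P/\eps}\ \sum_i\min\Bigl(1,\frac{s_i(Q)^2}{\delta^2}\Bigr).
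$$

\begin{theorem}\label{unl}
Let $f$ be computed from the training sample by any algorithm. For every $t>0$, with probability at least $1-e^{-t}$, for all representations of $f$ and all $\delta,\eps\in(0,1]$,
$$
P\{yf\le0\}\le\Theta\Bigl(P_n\{yf\le\delta\}+2\eps,\ \Gamma\bigl(d,\bar D(\delta,\eps)\bigr)\Bigr).
$$
\end{theorem}

For every individual ensemble, $\bar D$ is at most of the order of the capacity that its voters would have if they had been fixed in advance. This is a version of a known relation between eigenvalues and shattering (compare \cite{MS}), and we include its short proof.

\begin{proposition}\label{sh}
For every representation and all $\delta,\eps$, the pooled sample contains a set of at least $(\bar D(\delta,\eps)-1)/2$ points on which at least three quarters of all labelings are realized with margin $\delta/2$ by functions in $\Delta\conv\{h_1,\dots,h_T\}$.
\end{proposition}

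\section{Proofs of the main results}

{\bf Proof of Theorem~\ref{main}}. We use Theorem~\ref{ell}. Let $D_0$ be the maximum in (\ref{dim}). The function
$$
F(B,Q)=\tr B+\int q_B\,dQ=\tr B+\tr\bigl(\Sigma_Q(B+\delta I)^{-1}\bigr)
$$
is continuous, convex in $B$ and linear in $Q$. Consider it on the compact convex sets $\{0\preceq B\preceq2I\}$ and $\{Q\le P_n/\eps\}$. For a given $Q$, the choice $B=(\Sigma_Q^{1/2}-\delta I)_+$ yields
$$
F(B,Q)=\sum_{s_i\ge\delta}(2s_i-\delta)+\sum_{s_i<\delta}\frac{s_i^2}\delta\le2\delta D_0 .
$$
By the minimax theorem, a single $B$ satisfies $F(B,Q)\le2\delta D_0$ for all these $Q$. Put $D=2D(\delta,\eps)$. Then $D\ge(\Delta+\tr B)/\delta$. Also $P_n\{q_B>\delta D\}<\eps$, since otherwise $P_n$ conditioned on this set would be an allowed $Q$ with $F(B,Q)>\delta D$. Theorem~\ref{ell} gives the result. \qed

{\bf Proof of Corollary~\ref{gam}}. Represent $f$ with $d=0$, $\Delta=1$ and multiples of voters from $\hat\HH$. By the Cauchy--Schwarz inequality, the ellipsoid $\{\langle\theta,\Phi(\cdot)\rangle:|\theta|\le1\}$ is contained in $\conv(\hat\HH)$. In $L_2(P_n)$ it contains an $i$-dimensional ball of radius $s_i(P_n)$, whose covering number at half that radius is at least $2^i$. Thus (\ref{ent}) implies $s_i(P_n)\le C(K/i)^{1/\alpha}$. For $1<\alpha<2$ and $A>0$, comparison with an integral gives
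$$
\sum_{i\ge1}\min\bigl((A/i)^{1/\alpha},(A/i)^{2/\alpha}\bigr)\le C_\alpha A .
$$
By (\ref{dom}), $1+D(\delta,\eps)\le C_\alpha K(\delta\sqrt\eps)^{-\alpha}$. Apply Theorem~\ref{main} with $\eps=(K\delta^{-\alpha}/\tilde n)^{2/(2+\alpha)}$; if this exceeds $1$, there is nothing to prove. For the last assertion, bound $s_i(Q)$ directly and take $\eps=1/n$. \qed

{\bf Proof of Theorem~\ref{ell}}. Fix a representation. For an arbitrary vector of votes $v\in[-1,1]^T$, put $\Phi(v)=\Delta(\sqrt{\lambda_j}v_j)_j$ and define $q_B(v)$ accordingly. An {\it $N$-sparse estimate} is a random pair $(w_0,w)\in\R\times\R^T$ such that $w$ has at most $N$ nonzero coordinates. Its error at $v$ is
$$
\xi(v)=w_0+\langle w-\Delta\lambda,v\rangle .
$$
We write $\xi(x)$ when $v=(h_j(x))_j$, so that $f_0(x)+w_0+\sum_jw_jh_j(x)=f(x)+\xi(x)$. The proof rests on two lemmas.

\begin{lemma}\label{sparse}
Let $B\succeq0$, and let $N\ge1$ be an integer with $N\delta\ge2\tr B$. There is a $2N$-sparse estimate such that, for every $v\in[-1,1]^T$,
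\begin{equation}\label{var}
\E\xi(v)^2\le\frac{9\delta q_B(v)}N+\frac{\Delta^2}{N^2}
\end{equation}
and
\begin{equation}\label{anti}
\PP\{\xi(v)>0\}\ge\frac1{36},\qquad\PP\{\xi(v)<0\}\ge\frac1{36}.
\end{equation}
\end{lemma}

{\bf Proof}. {\it Step 1}. We first change the weights. Let $p_j=(\lambda_j+B_{jj}/\tr B)/2$, or $p_j=\lambda_j$ if $B=0$. With $e_j$ the coordinate vectors, set
$$
z_j=\frac{\Phi_j(v)}{\sqrt{p_j}},\qquad
\phi_j=\frac{B^{1/2}e_j}{\sqrt{p_j}},\qquad
c_j=\sqrt{\frac{\lambda_j}{p_j}},\qquad R^2=2\tr B .
$$
Then $|\phi_j|\le R$, $c_j\le\sqrt2$, $|c_jz_j|\le2\Delta$ and $\sum_jp_jc_jz_j=\Delta\langle\lambda,v\rangle$. Diagonalizing $B$, we get
\begin{equation}\label{ridge}
\begin{split}
\min_\theta\Bigl[\sum_jp_j(z_j-\langle\theta,\phi_j\rangle)^2+\delta|\theta|^2\Bigr]
&=\min_\theta\bigl[|\Phi(v)-B^{1/2}\theta|^2+\delta|\theta|^2\bigr]\\
&=\delta q_B(v).
\end{split}
\end{equation}

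{\it Step 2}. Draw $j_1,\dots,j_N$ independently from $p$, and let $\hat\theta$ minimize
$$
\sum_{l=1}^N(z_{j_l}-\langle\theta,\phi_{j_l}\rangle)^2+\delta(N+1)|\theta|^2 .
$$
The vector $\hat\theta$ is a linear function of $v_{j_1},\dots,v_{j_N}$. Put $\hat z_j=\langle\hat\theta,\phi_j\rangle$. We claim that
\begin{equation}\label{loo}
\E|\hat\theta|^2\le q_B(v),\qquad\E\sum_jp_j(z_j-\hat z_j)^2\le4\delta q_B(v).
\end{equation}
The first inequality follows by comparing $\hat\theta$ with the minimizer in (\ref{ridge}).

For the second we use the standard leave-one-out argument (see \cite{Z03}). Draw one more index $j_{N+1}$, add its squared residual to the objective, and let $\theta^+$ be the new minimizer. By exchangeability and the same comparison,
$$
\E(z_{j_{N+1}}-\langle\theta^+,\phi_{j_{N+1}}\rangle)^2\le\delta q_B(v).
$$
Let $M=\sum_{l\le N}\phi_{j_l}\phi_{j_l}^{\top}+\delta(N+1)I$. By the Sherman--Morrison formula, the residual of $\hat\theta$ at $j_{N+1}$ is the residual of $\theta^+$ multiplied by
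$$
1+\phi_{j_{N+1}}^{\top}M^{-1}\phi_{j_{N+1}}\le1+\frac{R^2}{\delta(N+1)}\le2 .
$$
This proves (\ref{loo}).

{\it Step 3}. Draw, independently, indices $k_1,\dots,k_N$ from $p$, a standard normal variable $\zeta_0$ and a standard normal vector $\zeta\in\R^T$. Define the estimate by
$$
w_0+\langle w,v\rangle=\sum_jp_jc_j\hat z_j+\frac1N\sum_{l=1}^Nc_{k_l}(z_{k_l}-\hat z_{k_l})
+\frac{\Delta\zeta_0+R\langle\zeta,\hat\theta\rangle}N .
$$
The right-hand side is an affine function of at most $2N$ coordinates of $v$.

Condition on $j_1,\dots,j_N$. Then $\xi=\xi(v)$ is a sum of $N$ independent centered variables $\eta_1,\dots,\eta_N$ and of an independent centered normal variable with variance
$$
\tau^2=(\Delta^2+R^2|\hat\theta|^2)/N^2 .
$$
Its conditional variance $\sigma^2$ is at most $\frac2N\sum_jp_j(z_j-\hat z_j)^2+\tau^2$. Since $R^2\le\delta N$, (\ref{loo}) gives (\ref{var}).

Next, $|c_j(z_j-\hat z_j)|\le2\Delta+\sqrt2R|\hat\theta|\le\sqrt6N\tau$ for every $j$, so $\eta_l^2\le24\tau^2$. Still conditionally,
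$$
\E\xi^4\le3\sigma^4+\sum_l\E\eta_l^4\le3\sigma^4+24\tau^2(\sigma^2-\tau^2)\le9\sigma^4 .
$$
H\"older's inequality gives $\E|\xi|\ge\sigma^3/(\E\xi^4)^{1/2}\ge\sigma/3$. As $\xi$ is centered,
$$
\sigma/6\le\E\xi_+\le\sigma\,\PP\{\xi>0\}^{1/2}.
$$
Since $\sigma>0$, this proves the first part of (\ref{anti}). The same argument applies to $-\xi$. \qed

In the second lemma, $P_n'$ is the empirical distribution of an independent labeled sample of size $n$.

\begin{lemma}\label{transfer}
Fix $C_1>0$. With probability at least $1-e^{-t}/2$ over the two samples, the following holds for all representations, all $\delta\in(0,1]$, all $N\ge1$ and all $A,A'\subset S$. Suppose that there is an $N$-sparse estimate with $\E\xi(v)^2\le C_1$ for all $v\in[-1,1]^T$, such that

(a) $\PP\{|\xi(x)|>\delta/8\}\le10^{-3}$ for $x\notin A$;

(b) $\PP\{y\xi(x)\le\delta/8\}\ge1/36$ for $x\notin A'$ and $y=\pm1$.

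\noindent Then, with the constant in $\Theta$ depending only on $C_1$,
$$
P_n'\{yf\le0,\ x\notin A'\}\le\Theta\bigl(P_n\{yf\le\delta\text{ or }x\in A\},\ \Gamma(d,N)\bigr).
$$
\end{lemma}

{\bf Proof}. We may assume that $d,N\le n$, since otherwise the bound is trivial. Let $W=2+\sqrt{1000C_1}$ and $L=80\lceil C_0\log n\rceil$, where $C_0$ is a large absolute constant.

{\it Step 1}. Let $\mathcal G_{d,N}$ be the class of functions
$$
G(x,y)=\text{the $(L/80)$-th smallest of the numbers }y(f_0(x)+g_l(x)),\quad l\le L,
$$
where $f_0\in\conv_d(\HH)$, and each $g_l$ is a linear combination of the constant $1$ and of $N$ members of $\HH$ with coefficients in $[-W,W]$. We show that, with probability at least $1-e^{-t}/2$, for all $d,N,\delta$ and all $G\in\mathcal G_{d,N}$,
\begin{equation}\label{two}
P_n'\{G\le\delta/8\}\le\Theta\bigl(P_n\{G\le\delta/2\},\Gamma(d,N)\bigr).
\end{equation}

Fix $d,N$ and $\delta'=2^{-i}$, $i\ge0$. Condition on the $n$ unordered pairs formed by corresponding examples of the two samples. An order statistic is $1$-Lipschitz in the maximum norm. Approximating every voter and every coefficient within $c\delta'/(Wn)$ and using (\ref{cov}), we cover $\mathcal G_{d,N}$ on the $2n$ examples, at radius $\delta'/8$, by
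$$
\exp\{C_WV(d+LN)\log(2n/\delta')\}
$$
functions. If $G'$ approximates $G$ and $\delta/2<\delta'\le\delta$, then on these examples the set $Z=\{G'\le3\delta'/8\}$ satisfies
$$
\{G\le\delta/8\}\subset Z\subset\{G\le\delta/2\}.
$$
The two examples of each pair are assigned to the samples by an independent fair coin. Hoeffding's inequality therefore gives
$$
\PP\bigl\{P_n'Z-P_nZ>\sqrt{2u(P_nZ+P_n'Z)/n}\bigr\}\le e^{-u}.
$$
Take $u=t+C_W'V(d+LN)\log(2n/\delta')$. A union bound over the cover and over $d,N,i$, followed by solving the quadratic inequality for $P_n'Z$, proves (\ref{two}).

{\it Step 2}. Fix samples for which (\ref{two}) holds, and an estimate as in the statement. Averaging $\E\xi(v)^2$ over $v\in\{-1,1\}^T$ gives $\E(w_0^2+|w-\Delta\lambda|^2)\le C_1$. So all coefficients lie in $[-W,W]$, except with probability at most $10^{-3}$. Put $g=w_0+\sum_jw_jh_j$ when they do, and $g=0$ otherwise. Build $G\in\mathcal G_{d,N}$ from $f_0$ and $L$ independent copies of $g$.

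If $yf(x)\le0$ and $x\notin A'$, then $y(f_0+g)(x)\le\delta/8$ with probability at least $1/36-10^{-3}>1/40$. If $yf(x)>\delta$ and $x\notin A$, then $y(f_0+g)(x)\le\delta/2$ with probability at most $2\cdot10^{-3}<1/160$. By Hoeffding's inequality and the choice of $L$, we have $\PP\{G(x,y)>\delta/8\}\le1/n$ in the first case and $\PP\{G(x,y)\le\delta/2\}\le1/n$ in the second. Consequently,
\begin{align*}
P_n'\{yf\le0,\ x\notin A'\}&\le\E P_n'\{G\le\delta/8\}+1/n,\\
\E P_n\{G\le\delta/2\}&\le P_n\{yf\le\delta\text{ or }x\in A\}+1/n .
\end{align*}
Average (\ref{two}) over $G$, using the concavity of $\Theta$ in its first argument. The terms $1/n$ are absorbed, since $\Gamma\ge c/n$. \qed

To complete the proof of the theorem, apply Lemma~\ref{sparse} with $N=\lceil10^6D\rceil$. Since $\delta q_B(v)\le|\Phi(v)|^2\le4$, we have $\E\xi(v)^2\le40$ for all $v$. Outside $A=\{q_B>\delta D\}$, (\ref{var}) and $\Delta\le\delta D$ give $\E\xi(x)^2\le10\delta^2D/N$, so (a) follows from Chebyshev's inequality. By (\ref{anti}), (b) holds with $A'=\emptyset$. Thus, on the event of Lemma~\ref{transfer}, all the inequalities of the theorem hold with $P_n'$ in place of $P$.

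Suppose now that the training sample violates the theorem, with a sufficiently large constant in $\Theta$, and fix a violating $f$. The median of a binomial variable is within $1$ of its mean. So, with conditional probability at least $1/2$, we have $P_n'\{yf\le0\}\ge P\{yf\le0\}-1/n$, and then the event of Lemma~\ref{transfer} fails. Hence a violation has probability at most $e^{-t}$. \qed

{\bf Proof of Theorem~\ref{opt}}. {\it Step 1}. We prove (i). We may assume that $m<n$. Put $m'=m+1$ and $\eps=m'/n$. Then $m'>1/\delta$, and (\ref{crit}) fails for $m'$. Let $Q\le P_n/\eps$. We have $s_k(Q)\le k^{-1/2}$, and $s_k(Q)\le a_k/\sqrt{m'}$ by (\ref{dom}). Using the first bound for $k<\delta^2m'^2$ and the second otherwise, we get
$$
ks_k(Q)\le\delta m',\qquad k\le m'.
$$

We also claim that $\sum_{k>m'}s_k(Q)^2\le\delta^2m'$. This is clear if $\delta^2m'\ge1$. Otherwise $k=m'$ is in the range of (\ref{crit}), so $a_{m'}<\delta\sqrt{m'}$. Every row $\Phi(X_i)$ of the matrix of votes is within distance $a_{m'}$ of the span of its first $m'$ right singular vectors, and the claim follows.

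Therefore $D(\delta,\eps)\le m'(3+\log m')$. Since $1/\delta<n$, Theorem~\ref{main} gives (i).

{\it Step 2}. We now construct the distribution for (ii). Let $\ell=\log_2(2n)$, and let $M$ be the largest power of two not exceeding $\max(2,m/(128\ell))$. The space $S$ consists of the group $\mathbb F_2^{\log_2M}$ and one extra point. Each group element has probability $1/(8n)$, the extra point carries the remaining mass, and $Y=1$. The class $\HH$ will contain the constant $1$. Its other members will vanish at the extra point.

The expected number of group elements in the sample is $M/8$, and a given element occurs more than $\ell$ times with probability at most $8^{-\ell}$. So, with probability at least $1/2$, no group element occurs more than $\ell$ times, and there is a set $U$ of $M/2$ group elements that do not occur at all. We work on this event. It suffices to find an admissible $f$ that is negative on $U$, since
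$$
P\{x\in U\}=\frac M{16n}\ge\frac{cm}{n\log n}.
$$

If $M\le1/(4\delta)$, let the other members of $\HH$ be the indicators of the group elements, and take
$$
f=2\delta+\frac12\sum_{u\in U}\frac2M\,(-I_{\{u\}}).
$$
This function is negative on $U$ and equal to $2\delta$ elsewhere. With $f_0=2\delta$, the map $\Phi$ vanishes on the sample, so $f$ is admissible.

{\it Step 3}. Suppose that $M>1/(4\delta)$. Then $M>2$, so $M\le m/(128\ell)$ and $m>1/\delta$. Take $k$ as in (\ref{crit}), and put $r=\min(k,M)$ and $\kappa=8\delta M$. Since $M/r\le m/k$ and $\delta^2m^2\le k$,
\begin{equation}\label{kap}
\frac{2\kappa^2\log(2M)}r\le128\,\ell\,\delta^2M\,\frac mk\le\frac{128\,\ell M}m\le1 .
\end{equation}
There is a set $\mathcal C$ of $r$ characters of the group such that
$$
\Bigl|\sum_{\chi\in\mathcal C}\chi(x)\Bigr|\le\sqrt{2r\log(2M)}\quad\text{for all }x\ne0 .
$$
Indeed, by Hoeffding's inequality for sampling without replacement, a random set fails at a given $x\neq0$ with probability at most $1/M$. Define
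$$
G(x,u)=\frac\kappa r\sum_{\chi\in\mathcal C}\chi(x)\chi(u),\qquad
h_u(x)=G(x,u)\,I\{x\ne u\}.
$$
We have $G(u,u)=\kappa$, and $|h_u|\le1$ by (\ref{kap}). Let $\HH$ consist of $1$, the $M$ functions $h_u$ and the characters in $\mathcal C$. It has at most $2n$ members and does not depend on the sample.

Put $b_\chi=\frac2M\sum_{u\in U}\chi(u)$. Then
\begin{equation}\label{id}
\frac2M\sum_{u\in U}h_u-\frac\kappa r\sum_{\chi\in\mathcal C}b_\chi\chi=-\frac{2\kappa}MI_U=-16\delta I_U .
\end{equation}
By Parseval's identity, $\sum_{\chi\in\mathcal C}b_\chi^2\le2$. Choose a probability vector $\pi$ on $\mathcal C$ with $\pi_\chi\ge1/(2r)+b_\chi^2/4$. Then $|b_\chi|/\pi_\chi\le\sqrt{2r}$, so by (\ref{kap}) the coefficient in
$$
\tilde h_\chi=-\frac{\kappa b_\chi}{r\pi_\chi}\,\chi
$$
has absolute value at most $1$. Take
$$
f=2\delta+\frac12\Bigl[\sum_{u\in U}\frac1Mh_u+\sum_{\chi\in\mathcal C}\frac{\pi_\chi}2\tilde h_\chi\Bigr].
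$$
This is a representation with $d=1$ and $\Delta=1/2$, and $f\in\conv(\HH)$. By (\ref{id}), $f=2\delta-4\delta I_U$.

{\it Step 4}. It remains to check the spectrum. For $u\in U$, the voter $h_u$ coincides with $G(\cdot,u)$ on the sample. So every nonzero row $\Phi(X_i)$ is a row of the matrix, indexed by the group, with columns
$$
\frac1{2\sqrt M}\,G(\cdot,u),\quad u\in U,\qquad\text{and}\qquad
\frac12\sqrt{\frac{\pi_\chi}2}\,\tilde h_\chi,\quad\chi\in\mathcal C .
$$
All these columns lie in the span of $\mathcal C$, so the rank is at most $r\le k$. The matrix $G$ has operator norm $\kappa M/r$, so the first block has norm at most $\kappa\sqrt M/(2r)$. The columns of the second block are orthogonal, and their lengths are at most $\kappa\sqrt{M/2}/r$ because $b_\chi^2\le4\pi_\chi$. The whole matrix therefore has norm at most $\kappa\sqrt M/r$.

Each of its rows occurs at most $\ell$ times in the sample. Hence
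$$
\sqrt n\,s_1(P_n)\le8\delta\sqrt{\ell M}\,\frac Mr\le\frac{\delta m^{3/2}}k\le a_k,
\qquad s_i(P_n)=0\quad\text{for }i>k .
$$
Thus $f$ is admissible. \qed

{\bf Proof of Theorem~\ref{unl}}. Write $\bar D=\bar D(\delta,\eps)$. For each $Q$,
$$
\sum_i\min\Bigl(1,\frac{s_i(Q)^2}{\delta^2}\Bigr)
=\min_{0\preceq B\preceq I}\Bigl[\tr B+\delta^{-2}\int\Phi^{\top}(I-B)\Phi\,dQ\Bigr].
$$
By the minimax theorem, one $B$ makes the bracket at most $\bar D$ for all $Q\le\bar P/\eps$. Let $E$ be spanned by the eigenvectors of $B$ with eigenvalues greater than $1/2$. Then $\dim E\le2\bar D$ and $\dist^2(\Phi,E)\le2\Phi^{\top}(I-B)\Phi$. As in the proof of Theorem~\ref{main}, the set $A=\{\dist^2(\Phi,E)>2\delta^2\bar D\}$ has $\bar P(A)<\eps$, that is, $P_n(A)+P_n'(A)<2\eps$.

We use the following theorem of Dolbeault and Cohen \cite{DC}. For every $r$-dimensional subspace $E'$ of $L_2(\lambda)$ there is a random linear map $v\mapsto\hat v\in E'$, which reads at most $Cr$ values of $v$, such that
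$$
\E\|v-\hat v\|_{L_2(\lambda)}^2\le C\min_{e\in E'}\|v-e\|^2_{L_2(\lambda)}\quad\text{for every }v .
$$
Apply it to $E'=\{v\in\R^T:\Phi(v)\in E\}$, with $\hat v=0$ if $E=\{0\}$. Draw $k_1,\dots,k_N$ independently from $\lambda$, and set $w_0=0$ and
$$
\langle w,v\rangle=\Delta\Bigl[\sum_j\lambda_j\hat v_j+\frac1N\sum_{l=1}^N(v_{k_l}-\hat v_{k_l})\Bigr].
$$
This estimate uses at most $N+C\bar D$ voters, and $\E\xi(v)^2\le C\dist^2(\Phi(v),E)/N$. For $N$ a sufficiently large multiple of $1+\bar D$, it satisfies the hypotheses of Lemma~\ref{transfer} with $A'=A$ and an absolute constant $C_1$.

Give the second sample its unobserved labels. On the event of Lemma~\ref{transfer},
$$
P_n'\{yf\le0\}\le\Theta\bigl(P_n\{yf\le\delta\}+2\eps,\ \Gamma(d,\bar D)\bigr).
$$
Since $f$ is independent of the second sample, Chernoff's inequality gives $P\{yf\le0\}\le\Theta(P_n'\{yf\le0\},(1+t)/n)$ with probability at least $1-e^{-t}/2$. Combining the two bounds proves the theorem. \qed

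{\bf Proof of Proposition~\ref{sh}}. For a set $U$ of pooled points, let $\mathcal K_U$ be the Gram matrix of the vectors $\Phi(x)$, $x\in U$. Choose $U$ to maximize $\det\mathcal K_U/(\delta^{2|U|}|U|!)$, where the empty set has value $1$, and let $m=|U|$.

Adding a point does not increase this ratio. So the squared distance of every pooled $\Phi(x)$ from the span of $\Phi(U)$ is at most $\delta^2(m+1)$, and $\bar D(\delta,\eps)\le2m+1$.

Removing a point does not increase the ratio either. So every diagonal entry of $\mathcal K_U^{-1}$ is at most $1/(\delta^2m)$. For a uniformly random labeling $y$ of $U$, the shortest $\theta$ with $\langle\theta,\Phi(x)\rangle=y_x\delta/2$ on $U$ satisfies $\E|\theta|^2=\delta^2\tr\mathcal K_U^{-1}/4\le1/4$. Hence $|\theta|\le1$ with probability at least $3/4$, and in that case $\langle\theta,\Phi(\cdot)\rangle\in\Delta\conv\{h_1,\dots,h_T\}$. \qed

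\section{Some consequences for learning algorithms}

\subsection{Boosting and bagging of decision stumps}

The experiments of \cite{KPL} used decision stumps. For stumps on $\R^p$, condition (\ref{cov}) holds with $V\log n\le C\log(np)$. Take $d=0$ and $\Delta=1$, and let $\mu_k$ be the total weight of the stumps that split on coordinate $k$. Then, for all $\eps$,
\begin{equation}\label{stumps}
D(\delta,\eps)\le\frac1\delta+\sum_{k=1}^p\min\Bigl(\frac{C\sqrt{\mu_k}\log n}\delta,\ \frac{\mu_k}{\delta^2}\Bigr).
\end{equation}

To see this, sort the sample by coordinate $k$. An initial segment is a disjoint union of $O(\log n)$ dyadic blocks of ranks, and each point lies in $O(\log n)$ blocks. So the stumps on this coordinate can be written as $h_j(X_i)=\langle u_i,v_j\rangle$ with $|u_i|,|v_j|\le C\sqrt{\log n}$. For any $Q$ on the sample, the singular values of their weighted matrix of votes therefore have sum at most $C\sqrt{\mu_k}\log n$. Their squares have sum at most $\mu_k$. Finally, the function $\varphi(u)=\min(\sqrt u/\delta,u/\delta^2)$ is concave with $\varphi(0)=0$, so $\tr\varphi$ is subadditive on positive semidefinite matrices (Rotfel'd's inequality, see \cite{Bh}). Adding the kernels of the $p$ coordinates gives (\ref{stumps}).

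If the ensemble uses $r\le\delta^{-2}$ coordinates, its dimension is thus at most $C\sqrt r\log n/\delta$. Up to the logarithm, this is the number of points that can be shattered with margin $\delta$ by stumps on $r$ coordinates fixed in advance \cite{CLZ}. Theorem~\ref{main} finds this rate from the votes alone. The same dimension is obtained for voters from a much richer class if they behave like stumps on the sample.

\subsection{Towards algorithms balancing the spectrum and the margins}

Since $\tr\varphi$ is concave, computing (\ref{dim}) amounts to maximizing a concave function of $Q$ over a polytope in $\R^n$. No covering numbers have to be estimated, and the base class enters Theorem~\ref{main} only through $V$. For a network with one hidden layer of bounded units satisfying (\ref{cov}), $\Sigma_Q$ is the weighted second moment matrix of the trained hidden layer.

For fixed voters and fixed $Q$, the kernel is linear in the weights, so the spectral sum is concave in $\lambda$, like the entropy penalty suggested in \cite{KPL}. Unlike that penalty, it does not change when a voter is split into several copies. It is thus a natural term to add to a margin cost function. We have not tested such a procedure, and the constants in our proofs are large.

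Three questions remain open. The two sides of Theorem~\ref{opt} differ by a factor $\log^4n$. We do not know the optimal dependence on $V$ of the terms of (\ref{dim}) that are linear in $s_i/\delta$. Finally, Example 4 shows that the effective dimension must be corrected for binary voters, but we have not determined the worst-case error for every spectrum in that case.

\end{document}
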